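# The Exact Gain Exponent for Stochastic Algorithms with Non-Isolated Stationary Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Delyon proved that a stochastic algorithm which approaches a continuum of stationary points converges to one of them, provided the noise satisfies a summability condition and the mean field and two auxiliary maps are Lipschitz. We extend this theorem to fields of any regularity $\beta\in[0,\infty]$ and maps of any regularity $p\in(0,2]$. For martingale noise and gains $n^{-a}$, we find an explicit exponent $a^*(p,\beta)$ such that convergence is guaranteed if and only if $a>a^*(p,\beta)$. No gradient structure is assumed.

## 1 Introduction

We study recursions in $\mathbf R^d$ of the form

$$\theta_n=\theta_{n-1}+\gamma_nh(\theta_{n-1})+\gamma_n\eta_n,\qquad \gamma_n>0,\quad \gamma_n\to0,\quad\sum\gamma_n=\infty,\tag{1}$$

where $h$ is a Borel vector field and $\eta_n$ is a perturbation. The theory of Kushner and Clark [9] and of Benaïm [1, 2] gives general conditions under which $\theta_n$ approaches a set $\mathcal S$ of stationary points. When $\mathcal S$ is a continuum, the sequence may still travel along it forever.

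The second assertion of Delyon's main theorem [5, theorem 2] rules this out. Its hypothesis (B) asks that $h$ be Lipschitz near $\mathcal S$. It also asks for a Lipschitz map $\pi$, fixing $\mathcal S$, whose motion along trajectories is dominated by the decrease of a Lipschitz function $W$. For martingale noise, the accompanying condition on $\eta_n$ is checked in [5, section 4.2] when $\sum_n\gamma_n(\sum_{i\ge n}\gamma_i^2)^{1/2}<\infty$. For $\gamma_n=n^{-a}$ this means $a>3/4$.

Later work has mostly concerned gradient or gradient-like fields satisfying a Łojasiewicz inequality.

- Tadić [13] obtains convergence for $a>3/4$, and Benaïm [3] treats gains of order $1/n$ by shadowing.
- Dereich and Kassing [6] and Qiu, Ma and Milzarek [11] reach $a>2/3$. A non-convergent diffusion, at the noise level corresponding to $a=2/3$, is given in [7].
- Lai and Song [10] treat noiseless subgradient sequences of definable functions, with gains of order $1/n$.

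For a general field, there is also the one-step Taylor argument associated with Robbins and Siegmund [12] (see [6, theorem 1.3] for a Hölder version). It applies when $\pi$ and $W$ have $(p-1)$-Hölder derivatives, and requires $a>1/p$.

Our purpose is to determine exactly how the regularity in (B) governs the admissible gains. If $h$ has regularity $\beta$ and $\pi,W$ have regularity $p$, the critical exponent is the following.

| Range | $a^*(p,\beta)$ |
|---|---|
| $\beta\ge\max(p,1)$ | $2/(2+p)$ |
| $p\le1$ and $1-p\le\beta\le1$ | $(1+\beta)/(p+2\beta)$ |
| $p\ge1$ and $p-1\le\beta\le p$ | $(2+\beta-p)/(2+2\beta-p)$ |
| $\beta\le\lvert p-1\rvert$ | $1/\max(p,1)$ |

Both Lipschitz requirements of [5] can therefore be dropped: some gain $n^{-a}$ works exactly when $p+\beta>1$. The classical exponent $1/p$ is strictly improved whenever $1<p<2$ and $\beta>p-1$. Under (B) itself the threshold is $2/3$, and it remains $2/3$ for $C^\infty$ fields.

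Sufficiency in the last row, and for $p=2$, is the classical argument. Sufficiency at $p=\beta=1$ can also be extracted from [5] by splitting the noise differently. To our knowledge, the remaining sufficient conditions and the optimality of the full table are new. The Łojasiewicz theorems rest on different hypotheses and are not special cases of ours.

Section 2 states the results. Section 3 extends them to Markovian dynamics, section 4 gives two examples, and sections 5 to 7 contain the proofs.

## 2 Convergence results

### 2.1 Assumptions

For $t=j+t'$, with $j$ an integer and $0<t'\le1$, let $\Lambda^t$ be the class of $C^j$ functions whose $j$-th derivative is locally $t'$-Hölder. Thus $\Lambda^1$ means locally Lipschitz. We let $\Lambda^0$ be the class of locally bounded Borel functions, and $\Lambda^\infty=C^\infty$. A trajectory is any solution of $\dot x=h(x)$, and uniqueness is not assumed.

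A function $V\in\Lambda^p$ on an open set $\mathcal N$ is a *Lyapunov function* if

- for $p\le1$: $h$ is continuous on $\mathcal N$, and $V$ is non-increasing along every trajectory in $\mathcal N$;
- for $p>1$: $\langle\nabla V,h\rangle\le0$ on $\mathcal N$.

Our version of Delyon's hypothesis is the following.

**(B$_{p,\beta}$)** *$\mathcal S$ is closed and has an open neighbourhood $\mathcal N$ on which $h\in\Lambda^\beta$. There are maps $\pi:\mathcal N\to\mathbf R^d$ and $W:\mathcal N\to\mathbf R$ of class $\Lambda^p$, with $\pi(x)=x$ on $\mathcal S$, such that*

- *for $p\le1$: $h$ is continuous on $\mathcal N$, and $|\pi(x_t)-\pi(x_0)|\le W(x_0)-W(x_t)$ for $t\ge0$ along every trajectory in $\mathcal N$;*
- *for $p>1$: $|D\pi\,h|\le-\langle\nabla W,h\rangle$ on $\mathcal N$.*

The second inequality is the infinitesimal form of the first. Hypothesis (B) of [5] implies (B$_{1,1}$).

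### 2.2 A deterministic result

**Theorem 1.** *Let $p,\beta\in(0,1]$, let $h\in\Lambda^\beta$ on an open set $\mathcal N$, and suppose that the sequence (1) eventually stays in a compact subset of $\mathcal N$. Assume that there are consecutive blocks $I_k=\{n_k+1,\dots,n_{k+1}\}$, numbers $B_k>0$ and a constant $C$ such that*

$$\sum_kB_k^p<\infty,\qquad \sum_{n\in I_k}\gamma_n\le CB_k^{1-\beta},\qquad \sum_{n\in I_k}\gamma_n^{1+\beta}+\max_{n\in I_k}\Big|\sum_{i=n_k+1}^n\gamma_i\eta_i\Big|\le B_k.\tag{2}$$

*Then $V(\theta_n)$ converges for every Lyapunov function $V\in\Lambda^p$. If (B$_{p,\beta}$) holds and $d(\theta_n,\mathcal S)\to0$, then $\theta_n$ converges to a point of $\mathcal S$.*

This contains the second assertion of [5, theorem 2]. Under the hypotheses of that assertion, and in its notation, the sequence $\theta_n+\sum_{i>n}\gamma_ie_i$ satisfies (1) with $\sum(\gamma_n^2+\gamma_n|\eta_n|)<\infty$. So (2) holds for $p=\beta=1$, with blocks of one step.

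### 2.3 The critical exponent

For $0<p\le2$ and $0\le\beta\le\infty$, set

$$s=\min\{p,\ 1,\ (\max(p,1)-\beta)^+\},\qquad \kappa=\frac{p-s}{2-s},\qquad \mu=1-\frac{(1-p)^+}{2-s}.\tag{3}$$

The table lists the values of $a^*=1/(1+\kappa)$. Note that $\mu=1$ for $p\ge1$. On the noise we assume:

**(N)** *$\eta_n=e_n+r_n$, and $\theta_n,e_n,r_n$ are adapted to a filtration $(\mathcal F_n)$. For every compact set $K$, the sequence $e_n1_K(\theta_{n-1})$ is a martingale difference sequence bounded in $L^2$.*

**Theorem 2.** *Assume (N), let $h\in\Lambda^\beta$ on an open set $\mathcal N$, and let the gains be deterministic and non-increasing, with*

$$\sum\gamma_n^{1+\kappa}<\infty.$$

*The following hold almost surely on the event where $\sum\gamma_n^\mu|r_n|<\infty$ and $\theta_n$ eventually stays in a compact subset of $\mathcal N$.*

1. *If $V\in\Lambda^p$ is a Lyapunov function, then $V(\theta_n)$ converges. If moreover $h$ is continuous on $\mathcal N$, every limit point of $(\theta_n)$ is the initial point of a trajectory along which $V$ is constant.*
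2. *If (B$_{p,\beta}$) holds and $d(\theta_n,\mathcal S)\to0$, then $\theta_n$ converges to a point of $\mathcal S$.*

The first assertion gives $d(\theta_n,\mathcal S)\to0$ when $h$ is continuous and $V$ decreases strictly outside $\mathcal S$. Nothing is required of $V(\mathcal S)$. Under their weaker noise conditions, [5] needs this set to be finite and [2, proposition 6.4] needs it to have empty interior.

**Theorem 3.** *Let $0<p\le2$, $0\le\beta\le\infty$ and $0<a\le a^*(p,\beta)$. There exist*

- *a field $h$ in dimension at most $7$ and a set $\mathcal S\subset\{h=0\}$ satisfying (B$_{p,\beta}$),*
- *an algorithm (1), started at some time $n_0$, with $\gamma_n=n^{-a}$ and uniformly bounded martingale differences $\eta_n$,*

*such that, almost surely, $\theta_n$ is bounded, $d(\theta_n,\mathcal S)\to0$, and $\theta_n$ does not converge.*

The critical value $a=a^*$ is included. Optimality is over the whole class: a particular field or noise may allow smaller exponents.

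## 3 Application to Markovian dynamics

Let $\theta_n=\theta_{n-1}+\gamma_nH(\theta_{n-1},X_n)$, where the law of $X_{n+1}$ given $\mathcal F_n$ is $\Pi_{\theta_n}(X_n,\cdot)$. As in [4, 5], assume that the Poisson equation $v_\theta-\Pi_\theta v_\theta=H(\theta,\cdot)-h(\theta)$ has a measurable solution, and put $G_\theta=\Pi_\theta v_\theta$. Assume also that, for some function $L$,

$$|H(\theta,x)|+|v_\theta(x)|+|G_\theta(x)|\le L(x),\qquad |G_\theta(x)-G_{\theta'}(x)|\le L(x)|\theta-\theta'|,\qquad \sup_nE[L(X_n)^2]<\infty.$$

**Corollary 4.** *Let $h\in\Lambda^\beta$ on $\mathcal N$, with $\beta\ge p-1$, and let $\gamma_n=n^{-a}$ with $a^*(p,\beta)<a\le1$. Both assertions of theorem 2 hold almost surely on the event where $\theta_n$ eventually stays in a compact subset of $\mathcal N$.*

**Proof.** Put $\theta'_n=\theta_n+\gamma_{n+1}G_{\theta_n}(X_n)$. Since $a>1/2$, we have $\theta_n'-\theta_n\to0$ almost surely. The sequence $\theta_n'$ satisfies (1) and (N) with

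$$e_n=v_{\theta_{n-1}}(X_n)-G_{\theta_{n-1}}(X_{n-1}),$$
$$r_n=h(\theta_{n-1})-h(\theta'_{n-1})+\frac{\gamma_{n+1}}{\gamma_n}G_{\theta_n}(X_n)-G_{\theta_{n-1}}(X_n).$$

Let $c=\min(\beta,1)$. On the event considered, $|r_n|=O\big(\gamma_n^c(1+L(X_{n-1})^2+L(X_n)^2)\big)$. It therefore suffices to check that $\mu+c\ge1+\kappa$. For $p\ge1$ this follows from $\kappa\le\min(p-s,1)=c$. For $p<1$ it follows from $\mu-\kappa=1/(1+c)\ge1-c$. ∎

## 4 Examples

We take $\gamma_n=n^{-a}$ with $a\le1$, and assume (N) with $r_n=0$.

### 4.1 Consensus with a non-Lipschitz protocol

Let $(c_{ij})$ be a non-negative irreducible matrix, not necessarily symmetric. For $0<\beta<1$, let

$$h_i(x)=\sum_jc_{ij}\,\mathrm{sign}(x_j-x_i)\,|x_j-x_i|^\beta.$$

This field is not Lipschitz near the diagonal, so (B) fails. However, $V(x)=\max_ix_i$ is a Lipschitz Lyapunov function.

Suppose that $V$ is constant along a trajectory. At a positive time, a maximal coordinate $x_i$ has zero derivative, so every $x_j$ with $c_{ij}>0$ is maximal too. By irreducibility the trajectory lies on the diagonal. Theorem 2(1) now shows that, for $a>(1+\beta)/(1+2\beta)$, almost every bounded run converges to one point of the diagonal.

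### 4.2 Slow attraction

On $\mathbf C\times\mathbf R$, let $h(z,y)=(i|y|^{2+p}z,-y^3)$ with $0<p<1$, and let $\mathcal S=\{|z|\le R,\ y=0\}$. Then (B$_{p,1}$) holds with $\pi=(z,0)$ and $W=C|y|^p$. Theorem 2 applies for $a>2/(2+p)$.

Here no Lipschitz pair $(\pi,W)$ exists. The trajectory from $(z,\delta)$ tends to $(ze^{i\delta^p/p},0)$, so such a pair would satisfy

$$|z|\,|e^{i\delta^p/p}-1|\le W(z,0)-W(ze^{i\delta^p/p},0)+C\delta.$$

Averaging over a circle gives $\delta^p=O(\delta)$ as $\delta\to0$, which is false.

## 5 Proof of theorem 1

We begin with three observations, used again in section 6. The letter $C$ denotes constants that may change from line to line.

*Reduction to one function.* Under (B$_{p,\beta}$), $W$ and each $W+\pi_i$ are Lyapunov functions. If they converge along $(\theta_n)$, so does $\pi(\theta_n)$. Every limit point $x\in\mathcal S$ then satisfies $x=\pi(x)=\lim\pi(\theta_n)$. It is thus enough to prove the convergence of $V(\theta_n)$.

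*Localization.* Let $K\subset\mathcal N$ be a compact set containing $\theta_n$ for large $n$. Multiply $h$ and $V$ by a smooth function with compact support in $\mathcal N$, equal to $1$ on an open neighbourhood $\mathcal U$ of $K$. This changes only finitely many $\eta_n$. The functions $h,V$ are now bounded, their regularity bounds are global, and $V$ is a Lyapunov function on $\mathcal U$.

*A comparison estimate.* Let $0<c\le1$ and $d_{n_k}=0$. Then

$$|d_n|\le CB+C\sum_{i=n_k+1}^n\gamma_i|d_{i-1}|^c\ \ (n\in I_k),\qquad \sum_{n\in I_k}\gamma_n\le CB^{1-c}\tag{4}$$

together imply $D:=\max_{I_k}|d_n|\le C'B$. For $c=1$ this is Gronwall's lemma. For $c<1$ it follows from $D/B\le C+C(D/B)^c$.

Now let $(x_t)$ be any trajectory starting from $\theta_{n_k}$; one exists by Peano's theorem. Put $t_n=\sum_{i=n_k+1}^n\gamma_i$. Since

$$x_{t_n}=x_{t_{n-1}}+\gamma_nh(x_{t_{n-1}})+O(\gamma_n^{1+\beta}),$$

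the differences $d_n=\theta_n-x_{t_n}$ satisfy (4) with $B=B_k$ and $c=\beta$. Hence $|d_n|\le CB_k$, and for large $k$ the trajectory stays in $\mathcal U$ throughout the block. It follows that

$$V(\theta_{n'})\le V(\theta_n)+CB_k^p,\qquad n_k\le n\le n'\le n_{k+1}.$$

Summing over blocks gives $\limsup V(\theta_n)\le\liminf V(\theta_n)$. ∎

## 6 Proof of theorem 2

Comparison with the noiseless dynamics on time windows is standard [2, 11, 13]. Here the windows shrink at a rate fixed by $p$ and $\beta$.

### 6.1 Choice of the blocks

By a countable exhaustion of $\mathcal N$, we may fix a compact set $K\subset\mathcal N$. We work on the event $\Omega_K$ where $\theta_n\in K$ eventually and $\sum\gamma_n^\mu|r_n|<\infty$. Localize as in section 5, replace $e_n$ by $e_n1_K(\theta_{n-1})$, and absorb these changes into $r_n$. On $\Omega_K$ only finitely many $r_n$ are affected. We now have $\sup E|e_n|^2<\infty$.

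Choose $n_0$ with $\gamma_{n_0+1}\le1$. Given $n_k$, put

$$\bar\gamma_k=\gamma_{n_k+1},\qquad\rho_k=\bar\gamma_k^{1/(2-s)},\qquad\tau_k=\rho_k^s.$$

Let $n_{k+1}$ be the first index for which $\sum_{I_k}\gamma_n\ge\tau_k$. Then

$$\bar\gamma_k\le\rho_k\le\tau_k\le1,\qquad\sum_{I_k}\gamma_n\le2\tau_k,\qquad\bar\gamma_k\tau_k=\rho_k^2,\qquad\rho_k^p=\tau_k\bar\gamma_k^\kappa.$$

Since the gains are non-increasing, $\rho_{k+1}^p\le\tau_k\bar\gamma_{k+1}^\kappa\le\sum_{I_k}\gamma_n^{1+\kappa}$. Therefore

$$\sum_k\rho_k^p<\infty.\tag{5}$$

Set

$$M_k=\max_{n\in I_k}\Big|\sum_{i=n_k+1}^n\gamma_ie_i\Big|,\qquad R_k=\sum_{I_k}\gamma_n|r_n|,\qquad B_k=2\rho_k+M_k+R_k.$$

Doob's inequality gives $E[M_k^2]\le C\rho_k^2$. Almost surely on $\Omega_K$, we have $\sum R_k<\infty$ and $B_k\to0$.

### 6.2 The case $p\le1$

The assumptions on the gains force $\kappa>0$. Hence $b:=1-s$ equals $\min(\beta,1)$ and is positive. We check (2) with $b$ in place of $\beta$.

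We have $\sum_{I_k}\gamma_n\le2B_k^{1-b}$ and $\sum_{I_k}\gamma_n^{1+b}\le2\tau_k\rho_k^b=2\rho_k$. Moreover $E[M_k^p]\le C\rho_k^p$, and

$$R_k^p\le\rho_k^p+\rho_k^{p-1}R_k\le\rho_k^p+\sum_{I_k}\gamma_n^\mu|r_n|.$$

By (5), $\sum B_k^p<\infty$ almost surely on $\Omega_K$. Theorem 1 gives the convergence of $V(\theta_n)$.

### 6.3 The case $p>1$

In block $k$, define the noiseless sequence

$$y_{n_k}=\theta_{n_k},\qquad y_n=y_{n-1}+\gamma_nh(y_{n-1}).$$

It is $\mathcal F_{n_k}$-measurable. Let $\hat y_k$ be its last term, and put $d_n=\theta_n-y_n$ and $b=p-s$. We claim the following three facts.

**(a)** $\max_{I_k}|d_n|\le CB_k$.

**(b)** $\theta_{n_{k+1}}=\hat y_k+Y_k+Z_k$, where $Y_k$ is $\mathcal F_{n_{k+1}}$-measurable and

$$E[Y_k|\mathcal F_{n_k}]=0,\qquad E|Y_k|^2\le C\rho_k^2,\qquad |Z_k|\le C(R_k+\rho_k^p+\tau_kM_k^b).$$

**(c)** Almost surely on $\Omega_K$, for large $k$, we have $V(y_{n'})\le V(y_n)+C\rho_k^p$ whenever $n_k\le n\le n'\le n_{k+1}$.

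If $s=1$, each block is a single step and $\rho_k=\gamma_n$. Then (a) and (b) hold with $Y_k=\gamma_ne_n$ and $Z_k=\gamma_nr_n$, and (c) is Taylor's formula. No continuity of $h$ is used.

Suppose now that $s<1$. Then $b=\min(\beta,p)$, so $h\in\Lambda^b$. Put $c=\min(b,1)$, and note that $\tau_k\le\rho_k^{1-c}$ and $\tau_k\rho_k^b=\rho_k^p$. Fact (a) follows from (4).

*Proof of (b) for $b\le1$.* Take $Y_k=\sum_{I_k}\gamma_ne_n$. By (a), $|Z_k|\le R_k+C\tau_kB_k^b$. Distinguishing $R_k\le\rho_k$ from $R_k>\rho_k$ gives $\tau_kR_k^b\le\rho_k^p+R_k$, and (b) follows.

*Proof of (b) for $b>1$.* Write

$$d_n=(I+\gamma_nDh(y_{n-1}))d_{n-1}+\gamma_n(e_n+r_n+q_n).$$

Since $Dh$ is bounded and $(b-1)$-Hölder, (a) gives

$$|q_n|\le C\min(B_k,B_k^b)\le C(R_k+\rho_k^b+M_k^b).$$

Let $\Phi_n$ be the ordered product of the matrices $I+\gamma_iDh(y_{i-1})$ over $n<i\le n_{k+1}$. These products are uniformly bounded and $\mathcal F_{n_k}$-measurable. Thus (b) holds with $Y_k=\sum_{I_k}\gamma_n\Phi_ne_n$ and $Z_k=\sum_{I_k}\gamma_n\Phi_n(r_n+q_n)$.

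*Proof of (c).* By (a), the segments $[y_{n-1},y_n]$ lie in $\mathcal U$ for large $k$. With $y=y_{n-1}$, the Lyapunov inequality at the points of such a segment gives

$$V(y_n)-V(y)\le\int_0^{\gamma_n}\big\langle\nabla V(y+th(y)),\,h(y)-h(y+th(y))\big\rangle\,dt\le C\gamma_n^{1+c}.$$

Since $\kappa\le c$, these errors add up to at most $C\tau_k\bar\gamma_k^\kappa=C\rho_k^p$.

*Conclusion.* By (b), (c) and Taylor's formula, for large $k$,

$$V(\theta_{n_{k+1}})-V(\theta_{n_k})\le\langle\nabla V(\hat y_k),Y_k\rangle+C\big(|Y_k|^p+\tau_kM_k^b+\rho_k^p+R_k\big).$$

The first term on the right is a martingale difference with variance $O(\rho_k^2)$. Also $E[|Y_k|^p+\tau_kM_k^b]\le C\rho_k^p$. By (5), the right side is almost surely, on $\Omega_K$, the general term of a convergent series. As $V$ is bounded, $V(\theta_{n_k})$ converges.

For $n\in I_k$, facts (a) and (c) give

$$V(\theta_{n_{k+1}})-o(1)\le V(\theta_n)\le V(\theta_{n_k})+o(1).$$

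Hence $V(\theta_n)$ converges.

### 6.4 Limit points

Since $\kappa\le1$ and $\mu\le1$, the series $\sum\gamma_n\eta_n$ converges almost surely on $\Omega_K$. Let $h$ be continuous and $\theta_{m_j}\to x$. Interpolate $(\theta_n)_{n\ge m_j}$ linearly on the time scale $\sum\gamma_i$. By Ascoli's theorem, as in [9], a subsequence of these paths converges locally uniformly to a trajectory starting from $x$. This trajectory consists of limit points of $(\theta_n)$, so $V$ is constant on it.

This completes the first assertion. The second follows from the reduction in section 5. ∎

## 7 Proof of theorem 3

Let $(\varepsilon_n)$ be independent uniform signs. On a complex coordinate $v$ we often use the *tangential noise* $i\sigma_n\varepsilon_nv_{n-1}/|v_{n-1}|$. When the drift of $v$ is radial, this noise adds exactly $\gamma_n^2\sigma_n^2$ to $|v_n|^2$. The device is familiar from games for motion by curvature [8]. A non-convergent process circling a set of stationary points also appears in [7].

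### 7.1 The case $a\le1/2$

Take $h(z)=z/|z|-z$ for $z\in\mathbf C\setminus\{0\}$, and $h(0)=0$. Let $\mathcal S$ be the unit circle, $\pi(z)=z/|z|$ and $W=0$. All these maps are smooth near $\mathcal S$.

Start from $z_0=1$ and use tangential noise with $\sigma_n=1$. Then $d_n=|z_n|-1$ is deterministic and satisfies $0\le d_n\le(1-\gamma_n)d_{n-1}+\gamma_n^2$, so $d_n\to0$. The increments of $\arg z_n$ are $\varepsilon_n$ times deterministic numbers equivalent to $\gamma_n$. They tend to zero, and their series diverges almost surely because $\sum\gamma_n^2=\infty$. So $z_n$ does not converge.

From now on $1/2<a\le a^*$. Thus $p<2$, $\sum\gamma_n^2<\infty$ and $\gamma_n^{1+\kappa}\ge1/n$. The starting time $n_0$ is taken large.

### 7.2 Common ingredients

The three coordinates introduced here receive no noise.

*A clock.* Let $T(x)=1/\log\log\log x$. For $u>0$, put

$$N=T^{-1}(u),\qquad\ell=\log N,\qquad f(u)=(N+1)^a\big(T(N)-T(N+1)\big).$$

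We use a coordinate $u$ with $\dot u=-f(u)$. Started at $T(n_0)$, it satisfies $u_n=T(n)$ exactly, so $N=n$ at time $n$.

Coefficients defined for $u>0$ are extended by zero to $u\le0$. We call a function *flat* if this extension is $C^\infty$. Since

$$\frac{d}{du}=-u^{-2}\,\ell\log\ell\cdot N\frac{d}{dN},$$

each derivative of $\ell$ is $O(\ell^C)$ as $u\to0$, and negative powers of $N$ are flat. So is $1/\ell=\exp(-e^{1/u})$. Taylor's formula gives

$$f=N^{a-1}u^2e^{-1/u}/\ell+f_1,$$

where $f_1$ and each of its derivatives are $O(N^{a-2}\ell^C)$. Hence $f$ is flat, and each of its derivatives is $O(N^{a-1}\ell^C)$.

*A rotating coordinate.* Given a smooth $\omega(u)\in[0,1]$, let $X$ be the field

$$\dot u=-f(u),\qquad\dot w=(i\omega(u)-f(u)/u)\,w,\qquad w\in\mathbf C.$$

We write $XF$ for the derivative of $F$ along $X$. The ratio $\xi=w/u$ satisfies $X\xi=i\omega\xi$. In the algorithm,

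$$\xi_n=\xi_{n-1}(1+i\delta_n),\qquad\delta_n=\gamma_n\,\omega(u_{n-1})\,u_{n-1}/u_n.\tag{6}$$

With $\xi_{n_0}=1$, the modulus $|\xi_n|$ is non-decreasing and stays in $[1,2]$. In particular $w_n\to0$.

*The coordinate that fails to converge.* We use $z\in\mathbf C$ with $\dot z=igz$ and $z_{n_0}=1$. Here $g$ is a real function of the other coordinates, whose values $g_n$ along the algorithm are uniformly bounded. Since $z_n=z_{n-1}(1+i\gamma_ng_{n-1})$, the modulus stays in $[1,2]$, and the argument has increments $\gamma_ng_{n-1}+O(\gamma_n^3)$. So $z_n$ fails to converge as soon as

$$\sum\gamma_ng_{n-1}=+\infty.\tag{7}$$

### 7.3 The case $s>0$, $p<1$

Put $b=1-s$, so that $\beta\le b$ and $0<b<1$. Let $\rho(u)=N^{-a/(1+b)}$. In the coordinates $(z,u,v,y)\in\mathbf C\times\mathbf R\times\mathbf C\times\mathbf R$, complete the field by

$$\dot v=-|v|^{b-1}v,\qquad\dot y=\big(|y|+\big||v|-\rho\big|\big)^b,\qquad g=u\rho^{p-s}.$$

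It belongs to $\Lambda^b$. Take $\mathcal S=\{|z|\le2\}\times\{0\}$, $\pi=(z,0,0,0)$ and

$$W_0=|v|^p-\mathrm{sign}(y)|y|^p\in\Lambda^p.$$

*Checking (B$_{p,\beta}$).* Both terms of $W_0$ are non-increasing along every trajectory. Consider a time at which $u>0$.

- If $|v|\ge\rho/2$, the first term decreases at rate $p|v|^{p-s}\ge p(\rho/2)^{p-s}$.
- If $|v|<\rho/2$, then $\dot y>0$, so $y\ne0$ except at isolated times. The second term decreases at a rate at least $p|y|^{p-1}(|y|+\rho/2)^b\ge p(\rho/2)^{p-s}$.

The decrease of a monotone function is at least the integral of its rate of decrease. Since $|\dot\pi|=g|z|$, the hypothesis holds on a bounded neighbourhood of $\mathcal S$ with $W=CW_0$.

*The algorithm.* Let $\rho_n=\rho(u_n)$, so that $\gamma_n=\rho_n^{1+b}$. Start with $y=0$ and $|v|=\rho_{n_0}$. Use tangential noise on $v$, with

$$\gamma_n^2\sigma_n^2=\rho_n^2-(\rho_{n-1}-\gamma_n\rho_{n-1}^b)^2.$$

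We have $\gamma_n\rho_n^{b-1}=n^{-2ab/(1+b)}$, which tends to zero more slowly than $1/n$, whereas $\rho_n/\rho_{n-1}=1+O(1/n)$. So the right side is equivalent to $2\gamma_n^2$, and $\sigma_n$ is well defined and bounded.

By induction, $|v_n|=\rho_n$ and $y_n=0$ for all $n\ge n_0$. Hence $d(\theta_n,\mathcal S)\to0$. Finally $\gamma_ng_{n-1}\sim u_n\gamma_n^{1+\kappa}\ge u_n/n$, which gives (7).

### 7.4 The case $s>0$, $p\ge1$

Put $b=p-s\ge\beta$. Take $\omega\equiv1$ and the coordinates $(z,u,w,y)$, with $y$ real and $\dot y=0$. Let $\chi\ge0$ be a non-zero smooth function with support in $(0,1)$. For a large constant $c_0$, set

$$\rho_k=c_0e^{-ak/(2-s)},\qquad J_k=\lceil\rho_k^{-s}\rceil,$$
$$\psi=u|w|^3\sum_{k\ge1}\rho_k^p\,\chi(\ell-k)\sin\Big(J_k\alpha+\frac y{\rho_k}\Big),\qquad\alpha=\arg w,$$
$$g=X\psi=\partial_\alpha\psi-f\,\partial_u\psi-3(f/u)\psi.\tag{8}$$

*Checking (B$_{p,\beta}$).* At each point at most one term of the sum is non-zero, and its $\rho_k$ is comparable to $\rho(u)=N^{-a/(2-s)}$. On $\{u>0\}$, the functions $\psi$ and $g$ are $C^2$. On bounded sets,

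$$|D^j\psi|\le C\rho^{p-j},\qquad|D^jg|\le C\rho^{b-j},\qquad j=0,1,2.$$

Indeed $J_k=O(\rho^{-s})=O(\rho^{-1})$, and derivatives in $u$ cost only powers of $\ell$. By the lemma in the appendix, $\psi\in\Lambda^p$ and $g\in\Lambda^b$. If $b=0$, then $g$ is still continuous, thanks to the factor $u$.

The map $\pi=(ze^{-i\psi},0,0,y)$ is constant along trajectories and fixes $\mathcal S=\{u=0,\ w=0\}$. The hypothesis holds with $W=0$.

*The algorithm.* Let stage $k$ consist of the indices $n$ with $k\le\log(n-1)<k+1$. Within this stage, write

$$\varphi_m=J_k\alpha_m+y_m/\rho_k,\qquad\lambda_n=J_k(\alpha_n-\alpha_{n-1}).$$

By (6), $\alpha_n-\alpha_{n-1}=\gamma_n(1+O(1/n))$. So, for large $n$,

$$\lambda_n\le4/c_0,\qquad\rho_k^2\lambda_n\asymp\gamma_n^2,\qquad\rho_k^p\lambda_n\asymp\gamma_n^{1+\kappa}.\tag{9}$$

Start from $y_{n_0}=0$, and let the noise act on $y$ by

$$y_n=y_{n-1}+\rho_k\sqrt{\lambda_n(1+\sin\varphi_{n-1})/8}\;\varepsilon_n.$$

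By (9), the corresponding $\eta_n$ is uniformly bounded, and $y_n$ is a martingale bounded in $L^2$. Almost surely, $\theta_n$ is therefore bounded and approaches $\mathcal S$.

*Proof of (7).* Let $F=\sin\varphi+G/16$, where $G=-\cos\varphi-\frac14\sin2\varphi$. Since $G'=\sin\varphi+\sin^2\varphi-\frac12$ and $|G''|\le2$,

$$F'+\frac{1+\sin\varphi}{16}F''=\cos\varphi-\frac1{32}+\frac{1+\sin\varphi}{256}G''\le\cos\varphi-\frac1{64}.$$

Taylor's formula has remainder $O(\lambda_n^{3/2})$, with an absolute constant. For $c_0$ large it gives

$$E[F(\varphi_n)-F(\varphi_{n-1})|\mathcal F_{n-1}]\le\lambda_n\big(\cos\varphi_{n-1}-\tfrac1{128}\big).$$

Consequently

$$\lambda_n\cos\varphi_{n-1}\ge\frac{\lambda_n}{128}+F(\varphi_n)-F(\varphi_{n-1})-\zeta_n,\tag{10}$$

where $\zeta_n$ is a martingale difference with $|\zeta_n|\le C\sqrt{\lambda_n}$.

The last two terms of (8) contribute $O(n^{-1}\rho_k^p\log^Cn)$ to $\gamma_ng_{n-1}$. Replacing $J_k\gamma_n$ by $\lambda_n$ in the first term costs $O(\gamma_n/n)$. Both errors are summable. Up to them, $\gamma_ng_{n-1}$ equals $c_n\lambda_n\cos\varphi_{n-1}$, where

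$$c_n=u_{n-1}^4|\xi_{n-1}|^3\rho_k^p\,\chi(\log(n-1)-k).$$

Multiply (10) by the deterministic weight $c_n$ and sum.

- Within stage $k$, the maximum and the total variation of $c_n$ are $O(\rho_k^p)$. By Abel summation, the increments of $F$ contribute $O(\rho_k^p)$ over any initial part of the stage. Their total contribution is bounded.
- By (9) and $p\ge1$, we have $|c_n\zeta_n|\le C\gamma_n$. So $\sum c_n\zeta_n$ converges almost surely.
- By (9) and $\gamma_n^{1+\kappa}\ge1/n$, the sum of $c_n\lambda_n$ over stage $k$ is at least a constant times $(\log\log k)^{-4}$, for large $k$. So $\sum c_n\lambda_n=\infty$.

This proves (7) almost surely.

### 7.5 The case $s=0$

Here $a\le2/(2+p)<1$, and we construct a $C^\infty$ field. It alternately contracts and expands a coordinate $v$. The noise has its effect while $v$ is contracted, and $z$ turns while $v$ is expanded.

Let $m:\mathbf R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1/2,\infty)$. In the coordinates $(z,u,w,v)$, with $v\in\mathbf C$, put

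$$\omega=\frac{e^{-1/(2u)}}{\ell},\qquad\rho=uN^{-a/2},\qquad A=u^{-1}N^{a\,m(\mathrm{Re}\,\xi)/2},\qquad Q=A^2|v|^2.$$

Thus $1/u\le A\le1/\rho$. Complete the field by

$$\dot v=-(\omega+X\log A)\,v,\qquad g=\omega\rho^p\,m(-\mathrm{Re}\,\xi)\,\frac Q{(1+Q)^2}.$$

*Smoothness.* With $\ell'=d\ell/du$, we have

$$X\log A=\frac fu-\frac a2f\ell'\,m(\mathrm{Re}\,\xi)-\frac a2e^{-1/(2u)}\,m'(\mathrm{Re}\,\xi)\,\mathrm{Im}\,\xi.$$

Each term is a flat function of $u$ times a function whose derivatives grow at most polynomially in $1/u$. The same is true of $g$, because $Q=|v|^2/u^2$ wherever $m(-\mathrm{Re}\,\xi)\ne0$. So the field is $C^\infty$.

*Checking (B$_{p,\infty}$).* Take $\mathcal S=\{|z|\le2\}\times\{0\}$, $\pi=(z,0,0,0)$ and

$$W_0=\rho^p\frac Q{1+Q}=\rho^p\,\Psi(Av),\qquad\Psi(x)=\frac{|x|^2}{1+|x|^2}.$$

The quantities $(1+|x|)^j|D^j\Psi(x)|$ are bounded. On bounded sets, the first two derivatives of $\log A$ and $\log\rho$ are $O(\ell^C)$. Together with $A\le1/\rho$, this gives $|D^jW_0|\le C\rho^{p-j}$ for $j\le2$. By the appendix, $W_0\in\Lambda^p$.

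Along trajectories with $u>0$, we have $\dot Q=-2\omega Q$ and $\dot\rho\le0$. Hence

$$-\dot W_0\ge2\omega\rho^p\frac{Q}{(1+Q)^2}\ge2g.$$

For $u\le0$, both $W_0$ and $g$ vanish. The hypothesis thus holds on a bounded neighbourhood of $\mathcal S$ with $W=CW_0$.

*The algorithm.* Subscripts $n$ now denote values at time $n$. Start with $Q_{n_0}=1$, and use tangential noise on $v$ with $\gamma_n^2\sigma_n^2=\delta_n\rho_n^2$. Then $\sigma_n^2=u_n^2\delta_n/\gamma_n$ is bounded. By Taylor's formula,

$$\log A_n-\log A_{n-1}=\gamma_n(X\log A)_{n-1}+O(\gamma_n^2\log^Cn),$$

and the error is $o(\delta_n)$. The deterministic sequence $Q_n$ therefore satisfies

$$Q_n=\big(1-(2+o(1))\delta_n\big)Q_{n-1}+\delta_n(\rho_nA_n)^2.\tag{11}$$

Since $\rho_nA_n\le1$, the sequence $Q_n$ is bounded. Thus $|v_n|\le Cu_n$ and $d(\theta_n,\mathcal S)\to0$.

*Proof of (7).* By (6), $\arg\xi_n$ has increments equivalent to $\delta_n$, and $\sum\delta_n=\infty$. The sum of $\delta_n$ over one turn tends to $2\pi$. On the third of each turn where $\cos\arg\xi_n\ge1/2$, we have $\rho_nA_n=1$. Iterating (11) over the turn preceding time $n$ gives $\liminf Q_n>0$.

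On the third of each turn where $\cos\arg\xi_{n-1}\le-1/2$, it follows that $\gamma_ng_{n-1}\ge\delta_n\rho_n^p/C$. Elsewhere $g\ge0$. As $\rho_n$ is decreasing, (7) reduces to the divergence of $\sum\delta_n\rho_n^p$. This series does diverge, because $a(1+p/2)\le1$ and

$$\delta_n\rho_n^p\sim\frac{n^{-a(1+p/2)}}{\log n\,(\log\log n)^{1/2}\,(\log\log\log n)^p}.$$

All cases of theorem 3 are now covered. ∎

## Appendix

**Lemma.** *Let $0<t\le2$. Let $\rho$ be a locally Lipschitz function of one coordinate $u$, positive for $u>0$ and zero for $u\le0$. Suppose that $F$ vanishes on $\{u\le0\}$, is $C^2$ on $\{u>0\}$, and satisfies $|D^jF|\le C\rho^{t-j}$ for $j=0,1,2$ on bounded subsets of $\{u>0\}$. Then $F\in\Lambda^t$.*

**Proof.** Work in a ball on which $\rho$ has Lipschitz constant $L$. Suppose first that $t\le1$, and let $\delta=|x-x'|$.

If $\rho(x)>2L\delta$, then $\rho\ge L\delta$ on the segment $[x,x']$, and the bound on $DF$ gives $|F(x)-F(x')|\le C\delta^t$. Otherwise $\rho\le3L\delta$ at both points, and the bound on $F$ gives the same estimate.

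If $t>1$, then $|F|\le C|u|^t$, so $F$ is differentiable on $\{u=0\}$ with zero derivative. The preceding argument applies to $DF$ with exponent $t-1$. ∎
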